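# Open block band matrices in chaotic scattering: the pole distribution inside the gap and its log-normal tail

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean density of $S$-matrix poles inside the resonance gap is found rigorously, with exponential accuracy, for real Gaussian block band matrices of size $N$ and large bandwidth $b$ coupled to equivalent channels. Its exponent is the least action among the nontrivial solutions of the mean-field saddle-point equations. For block tridiagonal matrices, at energies in the central part of the spectrum and widths of the order of the Thouless energy, this action tends to a sinh-Gordon functional. If the end blocks are open and $N^{3/4}\ll b\ll N$, the exponent is given by elliptic integrals, and its small-width limit is the log-normal law predicted for anomalously localized states. If the channels are spread evenly, their number is of the order of the conductance, and $N^{5/6}\ll b\ll N$, the exponent equals that of the full matrix (GOE) model up to an explicit threshold and is strictly smaller beyond it.

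---

**1.** A chaotic quantum system coupled to the continuum is described by the effective Hamiltonian [1]
$$\mathcal H=H-iVV^T. \tag{1}$$
The real symmetric $N\times N$ matrix $H$ models the internal motion, and the real $N\times M$ matrix $V$ couples it to $M$ channels. The eigenvalues $E_n-\frac i2\Gamma_n$ of $\mathcal H$ are the poles of the $S$-matrix. When $H$ is drawn from the Gaussian Orthogonal Ensemble (GOE) and the channels are many, the poles form a cloud separated from the real axis by a gap [2].

Savin [3] replaced the GOE by a random band matrix to model preequilibrium scattering, in which the diffusion time competes with the decay time. For $M/N$ fixed he found, from a translation invariant saddle point, the same cloud as for the GOE. He expected the band structure to be felt only in higher correlation functions.

At finite $N$ the gap is not empty, and the rare poles inside it belong to the longest-lived states. For a diffusive conductor, Altshuler, Kravtsov and Lerner [4] predicted a log-normal distribution of very long lifetimes. Muzykantskii and Khmelnitskii [5] obtained such a law for a wire from a nonuniform saddle point of the $\sigma$-model, which solves the sinh-Gordon equation. This theory was developed by Mirlin [6], and numerical work on resonance widths is reviewed in [7]. General $\sigma$-model formulas for the pole density are given in [8].

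These derivations are not rigorous. For finitely many channels the pole density of a complex block band matrix has been treated rigorously in the $\sigma$-model approximation [9]. Quantum diffusion is proved for $b\ge N^{1/2+\epsilon}$ [10], but those results concern typical realizations. Exact large deviation rates are known for extreme eigenvalues of several mean-field ensembles [11], where the exponent is of order $N$. To our knowledge the log-normal law has not been proved for a band matrix. Its exponent is of order $b^2/N$ and arises as a small difference of terms of order $N$.

In this Letter we find the exponent of the pole density inside the gap directly from (1), for matrices built of blocks of size $b$. We first obtain a least action formula with an explicit error bound. We then take its diffusive limit for a chain of blocks. For $N^{3/4}\ll b\ll N$ and central energies, this proves the log-normal law for a wire with open ends. For $N^{5/6}\ll b\ll N$, it also gives the exact point at which evenly spread channels cease to produce the GOE exponent.

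**2.** Let $N=bL$, and divide the states into blocks $x=1,\dots,L$ of size $b$. The entries $H_{nm}$, $n\le m$, are independent centred Gaussian variables with
$$\langle H_{nm}^2\rangle=b^{-1}J_{xx'}(1+\delta_{nm}),\qquad n\in x,\ m\in x'. \tag{2}$$
The matrix $J$ is symmetric, stochastic, irreducible and positive semidefinite, and its nonzero entries are at least $j_0>0$. We assume that $V^TV=\gamma 1_M$ with $0<M<N$, and that each channel is attached to one block. After rotations inside the blocks, $VV^T$ is diagonal, with $M_x$ entries $\gamma$ in block $x$.

The open states of a block form a *class*, and so do its closed states. Empty classes are discarded. A class $\alpha$ has $n_\alpha$ states, weight $\nu_\alpha=n_\alpha/b$ and coupling $\gamma_\alpha\in\{0,\gamma\}$. Put $n_*=\min n_\alpha$. For a function $f$ on the classes, write
$$[f]=\sum_\alpha\nu_\alpha f_\alpha,\qquad \hat f_x=\sum_{\alpha\subset x}\nu_\alpha f_\alpha,\qquad (Jf)_\alpha=\sum_{x'}J_{xx'}\hat f_{x'}\quad(\alpha\subset x).$$
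Operator inequalities refer to the scalar product $[\bar ff']$, with functions acting by multiplication.

Let $z=E-iy$, so that the width is $\Gamma=2y$. Put $B_\alpha=\gamma_\alpha-y$ and $D_\alpha=E+iB_\alpha$. Then $A=\mathcal H-z=H-D$. Without the assumption of translation invariance, the saddle-point equations of [3] take the form
$$D-Ju=\sigma\bar u,\qquad Jw=\sigma w,\qquad \sigma=|D-Ju|^2-(Jw)^2>0. \tag{3}$$
Their solutions are stationary points of
$$\mathcal L(u,w)=\big[\ln\{|D-Ju|^2-(Jw)^2\}+\operatorname{Re}uJu+wJw\big]. \tag{4}$$
We say that $z$ lies in the gap if there is a stable solution $(g,0)$:
$$g=1/(D-Jg),\qquad |g|\,J\,|g|\le 1-1/b. \tag{5}$$
Put $\mathcal L_0=\mathcal L(g,0)$, and define the least action
$$\mathcal A(z)=\min\{\mathcal L(u,w)-\mathcal L_0:\ (u,w)\text{ solves (3)},\ w>0\}.$$
Let $\rho(z)$ be the mean number of poles per unit area, in the version given by (22) below.

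**Theorem 1.** *Let $1/b\le y\le\gamma-1/b$, and assume (5). Then the minimum $\mathcal A(z)$ exists and is nonnegative. If $n_*\ge CL$, then*
$$\Big|\ln\rho(z)+\frac b2\mathcal A(z)\Big|\le CL\ln b+CL\big(L+\mathcal A(z)\big)\frac b{n_*}. \tag{6}$$
*The constant $C$ depends only on $j_0$, $\gamma$ and a bound for $|E|$.*

Now take a chain, in which the only off-diagonal entries of $J$ are $J_{x,x\pm1}=\kappa$, with $0<\kappa<1/4$. Let $h_0=\sqrt{1-E^2/4}$. The conductance, the Thouless energy and the transmission coefficient of a channel are
$$G=\frac{4\kappa h_0^2b}{L},\qquad E_c=\frac{2\kappa h_0}{L^2},\qquad T=\frac{4\gamma h_0}{1+2\gamma h_0+\gamma^2}.$$
We consider two ways of opening the chain as $L\to\infty$.

(a) The measures $G^{-1}\sum_xM_x\delta_{x/L}$ converge weakly to a finite measure $\mu$ on the interval $0\le t\le1$.

(b) One or both end blocks are *contacts*, meaning $M_x=b$, and there are no other channels. Here we put $\mu=0$.

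For functions $\theta\in H^1(0,1)$ that vanish at the contacts, define
$$\mathcal S(\theta)=\int_0^1\Big(\frac{\theta'^2}4-s\sinh^2\frac\theta2\Big)dt+\int\ln\Big(1+T\sinh^2\frac\theta2\Big)d\mu, \tag{7}$$
$$s_0=\min_\theta\frac{\int\theta'^2dt+T\int\theta^2d\mu}{\int\theta^2dt}. \tag{8}$$
The first integral in (7) is the action of [5,6], and the second is the usual coupling term of the $\sigma$-model [8]. The classical decay rate is $s_0E_c$. Let $I(s)$ be the infimum of $\mathcal S$ over its critical points $\theta\ge0$, $\theta\not\equiv0$.

**Theorem 2.** *Fix $\kappa$ and $\gamma$. Let $L\to\infty$ and $n_*/L^3\to\infty$, in case (a) or (b). If $|E|<2\sqrt{1-2\kappa}$ and $0<s<s_0$, then*
$$\frac2G\ln\rho\big(E-\tfrac i2sE_c\big)\longrightarrow-I(s). \tag{9}$$
*The same holds along sequences of energies and scaled widths converging to such $E$ and $s$.*

There are $N$ poles in all, and $\ln N=o(G)$. Hence (9) also gives the exponent of the probability of finding a pole within distance $E_c/L$ of the given point.

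**Corollary 1.** *In the setting of Theorem 2, let both ends be contacts, so that the condition on the sizes is $N^{3/4}\ll b\ll N$. Then $s_0=\pi^2$, and*
$$s=4(1-k^2)\mathbf K^2,\qquad I=4\mathbf K\{(2-k^2)\mathbf K-2\mathbf E\}, \tag{10}$$
*where $\mathbf K,\mathbf E$ are the complete elliptic integrals of modulus $k\in(0,1)$. In particular, $I(s)\sim\ln^2(1/s)$ as $s\to0$.*

**Corollary 2.** *In the setting of Theorem 2, let $M_x=M/L$ and $M/G\to\mathsf m\in(0,\infty)$, so that the condition on the sizes is $N^{5/6}\ll b\ll N$. Then $s_0=T\mathsf m$. Put $r=s/s_0<1$. The GOE with the same $N,M,\gamma$ satisfies (9) with $I$ replaced by $I_0=\mathsf m(r-1-\ln r)$. For the band matrix, $I=I_0$ if*
$$2\mathsf m(1-r)(1-r+Tr)\le\pi^2, \tag{11}$$
*and $I<I_0$ otherwise.*

Theorem 1 is proved in Secs. 3–6, Theorem 2 in Secs. 7–8, and the corollaries in Sec. 9. Positive constants $c,C$ may change from line to line. Note that (5) gives $j_0\nu_\alpha|g_\alpha|^2\le1$. It follows that $|Jg|\le C$, $|1/g|\le C$, $[|g|^2]\le CL$ and $|\mathcal L_0|\le CL$.

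**3.** We first express $\mathcal A$ as a minimum over intensity profiles. For a positive function $\sigma$ with $\sigma\ge J$, put
$$f(\sigma,u)=\big[\ln\sigma-1+2\operatorname{Re}Du-\sigma|u|^2-\operatorname{Re}uJu\big],\qquad F(\sigma)=\sup_uf(\sigma,u).$$
The function $f$ is concave in the complex variable $u$. If $q>0$ and $\sigma=Jq/q$, then
$$\big[q\phi\,(\sigma-J)\,q\phi\big]=\tfrac12\sum_{\alpha\beta}J_{\alpha\beta}\nu_\alpha\nu_\beta q_\alpha q_\beta(\phi_\alpha-\phi_\beta)^2, \tag{12}$$
where $J_{\alpha\beta}$ is the entry for the blocks containing $\alpha,\beta$. Thus $\sigma\ge J$, and $q$ spans the kernel of $\sigma-J$.

We also use the matrices
$$X=\begin{pmatrix}u&w\\w&\bar u\end{pmatrix},\qquad X_0=\operatorname{diag}(g,\bar g),\qquad\mathbf D=\operatorname{diag}(D,\bar D).$$
Equations (3) say that $X^{-1}=\mathbf D-JX$ and $\det X=1/\sigma>0$. Hence $Y=X-X_0$ satisfies
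$$JY=X_0^{-1}-X^{-1},\qquad Y=X_0(JY)X. \tag{13}$$

**Lemma 1.** *(i) $F(\sigma)\ge\mathcal L_0$ whenever $\sigma\ge J$. (ii) The minimum $\mathcal A$ exists, and $\min_{q>0}F(Jq/q)=\mathcal L_0+\mathcal A$.*

*Proof.* (i) Put $t=\sigma|g|^2$, $\tilde J=\bar gJg$ and $u=g(1+k)$ with real $k$. By (5) and $J\ge0$,
$$f(\sigma,u)-\mathcal L_0\ge\big[\ln t+1-t+2k(1-t)-tk^2-k\tilde Jk\big].$$
Define $\omega$ by
$$\frac1{t+\omega(t)}=\frac{t-1-\ln t}{(t-1)^2}=\int_0^1\frac{d\lambda}{t+(1-\lambda)/\lambda}.$$
The right side is the Stieltjes transform of a probability measure. So $\omega$ preserves the upper half-plane, is nonnegative for $t>0$, and has $\omega(1)=1$. By Löwner's representation [12], such a function is an average of the harmonic means $(1-\lambda+\lambda/t)^{-1}$, $0\le\lambda\le1$.

We have $\tilde J\le1$ and $\tilde J\le t$. The condition $\tilde J\le P$ is equivalent to $\tilde J^{1/2}P^{-1}\tilde J^{1/2}\le1$, so it is convex both in $P$ and in $P^{-1}$. Therefore $\tilde J\le\omega(t)$. The choice $k=(1-t)/(t+\omega)$ now gives $f\ge\mathcal L_0$.

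(ii) By (12), $F(Jq/q)$ is finite exactly when $[Bq]=0$. It is smooth on that set, which is nonempty because $B$ takes both signs. It is at least $[\ln(Jq/q)]-L$, so it diverges when a ratio of two components of $q$ does. Hence it has a minimizer $q$.

The maximizing $u$ form a line $u+i\mathbb Rq$, and they satisfy $D-Ju=\sigma\bar u$. By the Lagrange multiplier rule, $\partial_qf(Jq/q,u)$ is proportional to $\nu B$. Differentiating the identity
$$f(Jq/q,u+i\lambda q)=f(Jq/q,u)-2\lambda[Bq]$$
shows that we can choose $u$ on the line so that $\partial_qf=0$. This equation reads $(\sigma-J)\{(|u|^2-1/\sigma)/q\}=0$. Thus $|u|^2-1/\sigma=w^2$, where $w$ is a real or imaginary multiple of $q$. In both cases $X^{-1}=\mathbf D-JX$.

If $w$ is imaginary or zero, $\sqrt\sigma X$ is unitary, and (13) gives $\|Y\|\le|g|\sigma^{-1/2}J\|Y\|$ class by class. Since $\|\sigma^{-1/2}J^{1/2}\|\le1$ and $\|J^{1/2}|g|\|<1$, this forces $Y=0$. Then $q=|g|^2Jq$, contrary to (5). So we may take $w>0$, and $(u,w)$ solves (3).

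Conversely, for any solution with $w>0$, the point $u$ is stationary for $f(Jw/w,\cdot)$. Substitution gives $F(Jw/w)=\mathcal L(u,w)$. ∎

**4.** We next find the probability density for a given vector $\psi$ to be a resonance state. Put $\Psi_n=(\psi_n,\bar\psi_n)^T$ and
$$Q_\alpha=\frac1{n_\alpha}\sum_{n\in\alpha}\Psi_n\Psi_n^\dagger=\begin{pmatrix}q_\alpha&p_\alpha\\\bar p_\alpha&q_\alpha\end{pmatrix}.$$
Assume that every $Q_\alpha$ is positive definite. Let $U$ be spanned by the real and imaginary parts of the restrictions of $\psi$ to the classes. It has two dimensions per class, and its complex span contains $D\psi$.

Add to each component of $H\psi$ an independent complex Gaussian variable of variance $\epsilon^2\ge0$. Let $P_\psi$ be the density of the sum, and put $\Sigma=JQ+\epsilon^2$. For $\epsilon=0$ the density is taken on the hyperplane $\{v:\operatorname{Im}\psi^\dagger v=0\}$, which contains $D\psi$ exactly when $[Bq]=0$.

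Each of the $n_\alpha-2$ components of the sum orthogonal to $U$ in class $\alpha$ has density $\pi^{-1}(\det\Sigma_\alpha)^{-1/2}$ at zero. These components are independent of one another and of the component along $U$. The latter has density $P_0e^{-bW/2}$ at $D\psi$, where $P_0$ is its density at the origin and
$$W(Q)=\sup_R\operatorname{Re}\big[\operatorname{tr}(2\mathbf DR-R^\dagger Q^{-1}R\Sigma-R\,JR)\big]. \tag{14}$$
The supremum is over complex $2\times2$ matrices $R_\alpha$.

To verify (14), recall that the exponent of a centred Gaussian density at $v$ is $-\frac12\sup_\ell\{2\ell(v)-\operatorname{Var}\ell\}$, where $\ell$ runs over real linear forms. Let $\tau=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $K=Q^{-1}R$. The forms along $U$ are $\ell(H\psi)=\sum H_{nm}\Psi_n^\dagger K_\alpha\Psi_m$, where $n\in\alpha$ and $R=\tau\bar R\tau$. Such a form has value $b[\operatorname{tr}\mathbf DR]$ at $D\psi$. For $\epsilon=0$ its variance is
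$$\frac1{2b}\sum_{\alpha\beta}J_{\alpha\beta}\sum_{n\in\alpha,\,m\in\beta}\big|\Psi_n^\dagger(K_\alpha+K_\beta^\dagger)\Psi_m\big|^2=b\operatorname{Re}\big[\operatorname{tr}(R^\dagger Q^{-1}R\,JQ+R\,JR)\big], \tag{15}$$
and the added noise replaces $JQ$ by $\Sigma$. Identity (15) holds for all complex $R$. So the expression in (14) is concave and invariant under $R\to\tau\bar R\tau$, and the restriction on $R$ can be dropped.

Lebesgue measure on $\mathbb C^n$ induces the Wishart measure $c_n(\det Q)^{(n-3)/2}dQ$, where $dQ=dq\,d^2p$ and $c_n=(\pi e)^nn^{O(1)}$. Therefore $P_\psi(D\psi)\,d\psi$ induces the measure
$$b^{O(L)}P_0\,e^{-b\Phi(Q)/2}\prod_\alpha\frac{\det\Sigma_\alpha}{(\det Q_\alpha)^{3/2}}\,dQ_\alpha,\qquad\Phi=\Big[\ln\frac{\det\Sigma}{\det Q}-2\Big]+W. \tag{16}$$

**Lemma 2.** *For every $\epsilon\ge0$, $\Phi\ge2\mathcal L_0$. For $\epsilon=0$ the minimum of $\Phi$ is attained and equals $2\mathcal L_0+\mathcal A$.*

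*Proof.* Let $q'=\det Q/q$ and $\Sigma'=\det\Sigma/\Sigma_{11}$. The Cauchy–Schwarz inequality gives $\Sigma'\ge Jq'$. In (14), take $R$ lower triangular with diagonal $(u,\bar u')$, and choose $R_{21}$ so that the first column of $R\Sigma$ is parallel to that of $Q$. Then
$$\operatorname{tr}R^\dagger Q^{-1}R\Sigma=|u|^2\Sigma_{11}/q+|u'|^2\Sigma'/q',$$
and $R_{21}$ does not enter the other terms. Thus
$$\Phi\ge F(\Sigma_{11}/q)+F(\Sigma'/q').$$
Both arguments dominate $J$ by (12). Lemma 1 gives the two lower bounds.

Now let $\epsilon=0$ and let $(u,w)$ solve (3) with $w>0$. Set $Q=Y\tau$, so that $q=w$ and $p=u-g$. Taking determinants in (13) gives $\Sigma'=q'/|g|^2$. The inequality $\Sigma'\ge Jq'$ needs only $q>0$, so $(|g|^{-2}-J)q'\ge0$ pointwise. By (5) and irreducibility, either $q'>0$ everywhere or $q'\equiv0$.

In the second case equality holds in the Cauchy–Schwarz inequality, so $p=e^{i\varphi}w$ with constant $\varphi$. The upper left entry of (13) then gives $1/g=\sigma(g+2w\cos\varphi)$. This makes $g$, and hence $D$, real, which is false. Thus $Q>0$, that is,
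$$|u-g|<w. \tag{17}$$

The stationarity condition in (14) is $\mathbf D-JR=\Sigma R^\dagger Q^{-1}$. For $R=(X+X_0)/2$ it becomes $(\mathbf D-JR)Y=(JY)R$, and both sides equal $\frac12(X_0^{-1}X-X^{-1}X_0)$. Hence
$$W=[\operatorname{tr}\mathbf DR]=[2+\operatorname{Re}uJu+wJw+\operatorname{Re}gJg].$$
Since $\det\Sigma/\det Q=\sigma/|g|^2$, we obtain $\Phi=\mathcal L(u,w)+\mathcal L_0$. ∎

We must also control the prefactor in (16). The numbers $d_\alpha=\ln\det\{(j_0\nu_\alpha Q_\alpha)^{-1}\Sigma_\alpha\}$ are nonnegative, and
$$\frac{n_*}b\sum_\alpha d_\alpha+W\le\Phi+CL. \tag{18}$$

For the rest of this section let $\epsilon=0$, $|\psi|=1$ and $[Bq]=0$, and put $\chi=\max\|Q_\alpha^{-1}\|$. The form (15) is at least $(b\chi)^{-C}\sum\|K_\alpha+K_\beta^\dagger\|^2$, where the sum is over pairs with $J_{\alpha\beta}>0$, including $\alpha=\beta$. By connectedness, it controls the distance of $K$ from the constant antihermitian matrices, which correspond to the direction $i\psi$. So the covariance along $U$, restricted to the hyperplane, has eigenvalues between $(b\chi)^{-C}$ and $C$.

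It follows that the prefactor in (16) is $(b\chi)^{O(L)}$. Also, the maximizer in (14) can be chosen of size at most $(b\chi)^C$. Hence $W\le(b\chi)^C$, and $\Phi$ is locally Lipschitz on $[Bq]=0$ with constant $(b\chi)^C$.

Finally, we claim that
$$\ln\chi\le C\ln b+C(\Phi+CL)\,b/n_*. \tag{19}$$
For coupled classes, $\nu_\beta Q_\beta\le e^{d_\alpha}\nu_\alpha Q_\alpha$. Following paths gives $[Q]\le2Le^{\sum d_\beta}Q_\alpha$ for every $\alpha$. Choose the phase of $\psi=\psi_1+i\psi_2$ so that $\psi_1\perp\psi_2$ and $|\psi_2|\le|\psi_1|$. The least eigenvalue of $b[Q]$ is then $2|\psi_2|^2$. The mean $\bar H$ of $H$, conditioned on $H\psi=D\psi$, satisfies $\operatorname{tr}\bar H^2\le2W$ and $(\bar H-E)\psi_2=B\psi_1$. As $|B|\ge1/b$, we get $|\psi_2|^{-2}\le Cb^2(1+W)$. Together with (18), this proves (19).

**5.** We now estimate the determinants that enter the Jacobian. Let $A'$ be obtained from $A$ by deleting two states from each class. For a matrix $Z$ of rank $k$,
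$$\det\{(A+Z)^\dagger(A+Z)+\eta^2\}\le(1+\|Z\|/\eta)^{2k}\det(A^\dagger A+\eta^2). \tag{20}$$
This holds for any square matrix $A$, because $\binom{A+Z}{\eta}(A^\dagger A+\eta^2)^{-1/2}$ is an isometry plus a matrix of rank $k$ and norm at most $\|Z\|/\eta$.

**Lemma 3.** *One has*
$$\big\langle\det(A'^\dagger A'+b^{-2})\big\rangle\le b^{CL}e^{b\mathcal L_0},\qquad\big\langle|\det A'|^2\big\rangle\ge b^{-CL}e^{b\mathcal L_0-CLb/n_*}.$$

*Proof.* Write $\det(A^\dagger A+\eta^2)$ as the Grassmann integral of
$$\exp\{\bar\varphi(D-H)\varphi+\bar\varphi'(\bar D-H)\varphi'+\eta(\bar\varphi\varphi'-\bar\varphi'\varphi)\}.$$
Averaging over $H$ produces the quartic exponent
$$-\frac1b\sum_{nm}J_{xx'}\big\{\tfrac12(\bar\varphi\varphi)_n(\bar\varphi\varphi)_m+\tfrac12(\bar\varphi'\varphi')_n(\bar\varphi'\varphi')_m+(\bar\varphi\varphi')_n(\bar\varphi'\varphi)_m+(\bar\varphi\bar\varphi')_n(\varphi\varphi')_m\big\}.$$
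As in [13], decouple its four terms by two real Gaussian block fields $\xi,\xi'$ and two complex ones $\zeta,\zeta'$, each with covariance $J/b$. The result is
$$\big\langle\det(A^\dagger A+\eta^2)\big\rangle=\Big\langle\prod_\alpha\big\{(D_\alpha+i\xi)(\bar D_\alpha+i\xi')+|\zeta+\eta|^2+|\zeta'|^2\big\}^{n_\alpha}\Big\rangle.$$
Shift $\xi\to\xi+iJg$ and $\xi'\to\xi'+iJ\bar g$. Then use $|aa'|\le(|a|^2+|a'|^2)/2$ for $a=1+ig\xi$, $a'=1+i\bar g\xi'$, followed by $1+t\le e^t$. The terms linear in $\xi,\xi'$ cancel against the factors produced by the shifts. The average is therefore at most
$$e^{b\mathcal L_0}\Big\langle\exp b\big[|g|^2\big(\tfrac12\xi^2+\tfrac12\xi'^2+|\zeta+\eta|^2+|\zeta'|^2\big)\big]\Big\rangle.$$
By (5), this Gaussian integral is at most $b^{3L}\exp(b^2\eta^2[|g|^2])$. Take $\eta=1/b$. The expansion in minors gives $\det(A^\dagger A+\eta^2)\ge\eta^{8L}\det(A'^\dagger A'+\eta^2)$, and the first bound follows.

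For the second bound, the reciprocal of a diagonal entry of $\mathcal R=A'^{-1}$ is $H_{nn}$ plus an independent quantity. So that entry exceeds $t$ in modulus with probability at most $C\sqrt b/t$. The same holds for the inverse $\mathcal R^{(n)}$ of the matrix with state $n$ removed. Since $A'$ is symmetric, $\mathcal R_{nm}^2=\mathcal R_{nn}(\mathcal R_{mm}-\mathcal R^{(n)}_{mm})$. As $N\le b^2$, we get $\|A'^{-1}\|\le b^{C_1}$ with probability at least $3/4$.

Take $\epsilon=b^{-C_1-1}$. Gaussian integration, (16), (18) and Lemma 2 give
$$\big\langle\det(A^\dagger A+\epsilon^2)^{-1}\big\rangle=\int e^{-|\psi|^2}P_\psi(D\psi)\,d\psi\le b^{CL}\sup_Qe^{-\frac b2\Phi+\frac32\sum d_\alpha}\le b^{CL}e^{-b\mathcal L_0+CLb/n_*}.$$
By Markov's inequality, $\det(A^\dagger A+\epsilon^2)$ obeys the required lower bound with probability at least $3/4$. Also $\|A\|\le b^C$ with probability at least $3/4$. On the intersection of the three events, (20) transfers the lower bound to $\det(A'^\dagger A'+\epsilon^2)$, which is at most $e|\det A'|^2$. ∎

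**6.** We count the poles by the Kac–Rice formula [14]. It states that, for a smooth Gaussian field $Z$ from an open subset of $\mathbb R^d$ to $\mathbb R^d$ with nondegenerate one-point laws, the mean density of zeros is the density of $Z(t)$ at zero times $\langle|\det Z'(t)|\mid Z(t)=0\rangle$.

A unit eigenvector fixes $y=\psi^\dagger VV^T\psi$. With this value of $y$, consider the field $(H-D)\psi$ on the pairs $(E,\psi)\in\mathbb R\times\mathbb{CP}^{N-1}$, in local trivializations. It takes values in the hyperplane $\mathbb R\psi\oplus\psi^\perp$. At a zero its Jacobian is $|\det A_\psi|^2$, where $A_\psi$ is the compression of $A$ to $\psi^\perp$.

We check that points where the field is degenerate contribute nothing for $0<y<\gamma$. Almost surely the spectrum is simple and no eigenvector has a zero component. Indeed, the discriminant of the characteristic polynomial, and its resultants with those of the principal submatrices of size $N-1$, are polynomials in $H$. They are nonzero: allow complex $H$, and let $\mathcal H$ be a real diagonal matrix with distinct entries, weakly perturbed along a spanning tree.

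If $\psi$ has no zero component, the vectors orthogonal to all $H\psi$ in the real scalar product are $(it_n\psi_n)$ with real $t_n$. Here $t_n=t_m$ whenever $n,m$ are coupled and $\psi_n/\psi_m$ is not real. For an eigenvector, $\sum t_nB_n|\psi_n|^2=0$. So no state is isolated in this graph, which forces $t$ to be constant on blocks.

If $\psi$ has constant phase modulo $\pi$ on no block, then $t$ is constant and the field is nondegenerate. If it has constant phase on exactly $k\ge1$ blocks, then $t$ has at most $k$ free values, while such $\psi$ have codimension $k(b-1)$. The matrices with such an eigenvector thus have codimension at least $1+k(b-2)$, and they form a null set.

Vectors with a singular $Q_\alpha$ have measure zero in the Kac–Rice integral. Put
$$\mathcal D(Q)=\big\langle|\det A_\psi|^2\ \big|\ H\psi=D\psi\big\rangle. \tag{21}$$
We obtain
$$\begin{aligned}\rho(z)&=\frac1\pi\int P_\psi(D\psi)\,\mathcal D\ \delta(|\psi|^2-1)\,\delta(\psi^\dagger B\psi)\,d\psi\\&=\int(b\chi)^{O(L)}e^{-b\Phi/2}\,\mathcal D\ \delta(b[q]-1)\,\delta(b[Bq])\prod_\alpha dQ_\alpha.\end{aligned} \tag{22}$$

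The compression of $A$ to $U^\perp$ is not affected by the conditioning and has the law of $A'$. The remaining part of $A_\psi$ is independent of it and has rank at most $8L$. It is Gaussian, with total variance at most $2N$ and mean of norm at most $C(1+\sqrt W)$. By (20) and Lemma 3,
$$\mathcal D\le(b\chi)^{CL}e^{b\mathcal L_0}. \tag{23}$$

For a lower bound, choose a spanning tree on the classes. Let $\psi_{(\alpha)}$ be the real two-column matrix formed by $\operatorname{Re}\psi$ and $\operatorname{Im}\psi$ on class $\alpha$. For each edge $\alpha\beta$, take the two columns of
$$\psi_{(\alpha)}\big(\psi_{(\alpha)}^T\psi_{(\alpha)}\big)^{-1}-\psi_{(\beta)}\big(\psi_{(\beta)}^T\psi_{(\beta)}\big)^{-1}$$
and normalize them. The resulting real vectors $e_j$ form a basis of the orthogonal complement of $\psi,\bar\psi$ in $U$. Their Gram determinant is at least $(b\chi)^{-CL}$.

Under the conditioning, $H$ has an independent Gaussian component of variance at least $c/b$ in the direction $e_je_j^T$. The determinant is affine in each such direction. Hence differentiating it in that direction increases its mean square by at most a factor $Cb$.

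Differentiating in all these directions gives the Gram determinant times the determinant of $A$ compressed to $\mathbb C\phi\oplus U^\perp$. Here $\phi$ is the unit vector in the span of $\psi,\bar\psi$ orthogonal to $\psi$. Since $A\psi=0$ and $A\bar\psi=-2iB\bar\psi$, this compression is block triangular, and $|\phi^\dagger A\phi|\ge2|\psi^T\psi|\,|\psi^TB\psi|$. Lemma 3 gives
$$\mathcal D\ge(b\chi)^{-CL}\,\big|[p]\,[Bp]\big|^2\,e^{b\mathcal L_0-CLb/n_*}. \tag{24}$$

Insert (23) and (19) in (22). For $n_*\ge CL$ the resulting bound on the integrand decreases with $\Phi$, and the total mass of the measure of integration is at most $C^L$. Lemma 2 gives the upper bound in (6).

For the lower bound, normalize a minimizer of the scale invariant function $\Phi$. Integrate over a box of side $(b\chi)^{-C}$ around it, within the two linear constraints. On this box $b\Phi$ changes by at most one. On at least half of it, the linear forms $[p]$ and $[Bp]$ both exceed a fixed negative power of $b\chi$ in modulus. Now (24), (19) and Lemma 2 complete the proof of Theorem 1. ∎

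**7.** We turn to the chain, with $y=s\kappa h_0/L^2$. In this section we verify (5) and show that all solutions of (3) with $w>0$ vary slowly. Put $m_x=M_x/b$. The sum of $m_x$ over the blocks other than contacts is $O(1/L)$. All estimates below also hold along convergent sequences of $E$ and $s$.

For a solution of (3) with $w\ge0$, write
$$\hat u=a-\tfrac i2(\xi+\zeta),\qquad\hat w=\tfrac12(\xi-\zeta),\qquad\Xi=J\xi-y,\qquad Z=J\zeta-y.$$
Let $k_x=\sum_{\alpha\subset x}\nu_\alpha/\sigma_\alpha$. Then $\sigma_\alpha=(E-Ja)^2+(\Xi+\gamma_\alpha)(Z+\gamma_\alpha)$, and
$$a=k(E-Ja),\qquad\xi_x=\sum_{\alpha\subset x}\nu_\alpha\frac{\Xi+\gamma_\alpha}{\sigma_\alpha},\qquad\zeta_x=\sum_{\alpha\subset x}\nu_\alpha\frac{Z+\gamma_\alpha}{\sigma_\alpha}. \tag{25}$$

Let $E\ge0$; the other sign is symmetric. The first equation says $a_x=(E-\sum_{x'\ne x}J_{xx'}a_{x'})/(k_x^{-1}+J_{xx})$. As $\kappa<1/4$, the right side is a contraction in the maximum norm and preserves the cube $0\le a\le E/(1-2\kappa)$. Hence $0\le a_x\le E/(k_x^{-1}+J_{xx})$, and $a_x^2/k_x\le E^2/(4J_{xx})\le1-c$. This is where the restriction on $E$ is used. It gives
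$$c\le\sum_{\alpha\subset x}\nu_\alpha\frac{(\Xi+\gamma_\alpha)(Z+\gamma_\alpha)}{\sigma_\alpha}\le1. \tag{26}$$

*The solution with $w=0$.* For a block function $v$, put $\mathcal G(v)_x=\sum_{\alpha\subset x}\nu_\alpha/(D_\alpha-Jv)$. Call $v$ admissible if $c\le-\operatorname{Im}v\le|v|\le C$ and $\mathcal G(v)-v=o(1)$ uniformly. For $|y|=O(L^{-2})$ and admissible $v,v'$, we claim
$$\|v-v'\|_2\le C\|\mathcal G(v)-v-\mathcal G(v')+v'\|_2. \tag{27}$$

Indeed, $\mathcal G(v)-\mathcal G(v')=\lambda J(v-v')$, where $\lambda_x=\sum_{\alpha\subset x}\nu_\alpha/\{(D_\alpha-Jv)(D_\alpha-Jv')\}$. One class carries weight $1-o(1)$ in each block. So $\lambda=|\lambda|e^{i\varphi}$, with $|\lambda|\asymp1$ and $\varphi$ bounded away from zero modulo $2\pi$.

Put $k=\sum_{\alpha\subset x}\nu_\alpha|D_\alpha-Jv|^{-2}$ and $h=-\operatorname{Im}v$. The imaginary part of the approximate equation gives $kJh\le(1+o(1))h$, so $J^{1/2}kJ^{1/2}\le1+o(1)$. The same holds for $k'$, and $|\lambda|\le(k+k')/2$. Thus $|\lambda|^{1/2}J|\lambda|^{1/2}-\frac12$ has norm at most $\frac12+o(1)$, while $|e^{-i\varphi}-\frac12|\ge\frac12+c$. Therefore $(1-\lambda J)^{-1}$ is bounded, which proves (27).

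At $y=-L^{-2}$, Brouwer's theorem gives a solution of $g=1/(D-Jg)$ with $\operatorname{Im}g<0$. By (25) and (26), $\hat g$ is admissible. Changing $y$ by $O(L^{-2})$ perturbs the equation by $O(L^{-3/2})$ in $\ell^2$. The inverse derivative and the second derivatives are bounded, so the implicit function theorem gives an admissible solution $v^0=\hat g$ at the required $y$.

Let $g_0=E/2-ih_0$. In case (a), (27) gives $\|v^0-g_0\|_2=O(1/L)$. In case (b), multiply $v^0-g_0$ by the distance to the contacts divided by $L$. The product vanishes at the contacts, and $1-\lambda J$ applied to it is $O(1/L)$ at every other block. The preceding bound on the inverse also holds with $J$ restricted to those blocks. So the product has $\ell^2$ norm $O(L^{-1/2})$. In both cases, $v^0\to g_0$ uniformly at macroscopic distance from the contacts.

To verify (5), take $h=-\operatorname{Im}v^0$. By (25),
$$\sum_xh\phi\,(k^{-1}-J)\,h\phi=\kappa\sum_xh_xh_{x+1}(\phi_{x+1}-\phi_x)^2+\sum_xh_x\Big(\frac{m_x\gamma|g_x^{\rm op}|^2}{k_x}-y\Big)\phi_x^2, \tag{28}$$
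where "op" denotes the open class. Multiplied by $4b/G$, the right side is a discretization of $\int\phi'^2dt+T\int\phi^2d\mu-s\int\phi^2dt$.

Suppose that (28) is at most $o(1/L)$ along a sequence with $\max|\phi|=1$. The linear interpolations of $\phi$ in $t=x/L$ are then bounded in $H^1$. A subsequence converges uniformly to a nonzero function that vanishes at the contacts. By lower semicontinuity its quotient (8) is at most $s$, contrary to $s<s_0$. Hence $k^{-1}-J\ge cL^{-2}$. The nonzero spectra of $kJ$ and $|g|J|g|$ coincide, so (5) holds for large $L$.

*Solutions with $w>0$.* By (17), $\xi\ge c$ and $\zeta\le C$. Away from the contacts, the open class contributes at most $m_x=o(1)$ to (26), so $Z>0$. At a contact, (26) gives $Z+\gamma>0$. All terms in the last two sums of (25) are thus positive, and (26) yields
$$\zeta_x\asymp1/(J\xi)_x. \tag{29}$$
Put $\xi=he^\theta$ and $\zeta=he^{-\theta}$. Then $\theta>0$, $h\le C$ and $\hat w=h\sinh\theta$. Define the current
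$$j_x=\tfrac\kappa2(\xi_{x+1}\zeta_x-\xi_x\zeta_{x+1})=\kappa h_xh_{x+1}\sinh(\theta_{x+1}-\theta_x),\qquad j_0=j_L=0.$$
Equations (25) give the exact balance law
$$j_x-j_{x-1}=m_x\gamma w_x^{\rm op}-y\hat w_x. \tag{30}$$

By (29), $|j|\le C$. Away from the contacts, $2\gamma w^{\rm op}=\gamma(\Xi-Z)/\sigma^{\rm op}\le1$. Hence $\hat w\le CL^2$, and $\Theta=\max\theta\le C\ln L$.

We also note a consequence of (29). If $h_x$ is below a sufficiently small constant, then the neighbour $x'$ with the larger $\xi$ satisfies $\xi_{x'}\zeta_x\ge c$ and $\xi_x\zeta_{x'}\le Ch_x^2$. So $\theta_{x'}>\theta_x$, and the current on this bond is of order one. Thus $h\ge c$ at a maximum of $\theta$, and also wherever the adjacent currents are $o(1)$.

Let $\theta_{x_0}=\Theta$. By reflection we may assume $x_0\le(L+1)/2$. We have $j_{x_0}\le0$, and (30) gives $j_{x'}\le j_x+C/L$ for $x_0\le x\le x'<L$. A negative current at $x\le3L/4$ therefore persists, up to $C/L$, over the last quarter of the chain. Since $\theta$ cannot drop by more than $\Theta$,
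$$|j_x|\le C(1+\Theta)/L\qquad(x_0\le x\le3L/4).$$
On this range $h\ge c$, and the increments of $\theta$ obey the same bound. If $\Theta\ge1$, it follows that $\theta\ge\Theta/2$ on $cL$ blocks. Summing (30) over them gives $\sinh(\Theta/2)\le C(1+\Theta)$. Hence $\Theta\le C$.

Now (30) shows that $Lj_x$ is bounded and has bounded variation. Consequently
$$h\asymp1,\qquad\theta\le C,\qquad|\theta_{x+1}-\theta_x|\le C/L,\qquad\theta=O(1/L)\text{ at the contacts}. \tag{31}$$

**8.** The action (4) depends only on the block sums. In the variables $v=a-ih$ and $\theta$ it is
$$\mathcal L(v,\theta)=[\ln\sigma]+\operatorname{Re}\sum_xvJv-\sum_{xx'}J_{xx'}h_xh_{x'}\{\cosh(\theta_x-\theta_{x'})-1\},$$
$$\sigma=|D-Jv|^2+\big\{(Jhe^\theta)(Jhe^{-\theta})-(Jh)^2\big\}+4B\,J\big(h\sinh^2\tfrac\theta2\big).$$
Under (31), the difference $\mathcal L(v,\theta)-\mathcal L(v,0)$ is a sum of local terms. These terms and their $v$-derivatives are $O(L^{-2}+m_x)$, with $m_x$ omitted at the contacts.

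Suppose in addition that $\|v-v^0\|_2=O(1/L)$ and that $\theta$ converges in $H^1$. Since $v^0$ is stationary, $\mathcal L(v,0)-\mathcal L_0=O(L^{-2})$. Blocks within distance $o(L)$ of a contact contribute $o(1/L)$ to the local terms, and elsewhere we may replace $v$ by $g_0$. Up to $o(1/L)$, the braces in $\sigma$ contribute $2\kappa h_0^2L^{-1}\int\theta'^2dt$, and the last sum in $\mathcal L$ subtracts half of this. The term with $B$ contributes
$$-4yh_0\sum_x\sinh^2\frac{\theta_x}2+\sum_xm_x\ln\Big(1+T\sinh^2\frac{\theta_x}2\Big).$$
Therefore
$$\frac bG\{\mathcal L(v,\theta)-\mathcal L_0\}\longrightarrow\mathcal S(\theta). \tag{32}$$

*Lower bound on $\mathcal A$.* A solution of (3) is stationary in $v$ at fixed $\theta$. The complex gradient of $\mathcal L(v,0)$ is $J(v-\mathcal G(v))$, and $J\ge1-4\kappa$ on block functions. Hence $\|v-\mathcal G(v)\|_2=O(1/L)$, and (27) gives $\|v-v^0\|_2=O(1/L)$. Since $Lj$ has bounded variation, every sequence of solutions has a subsequence along which $\theta$ converges in $H^1$. In the limit, (30) becomes
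$$\int\theta'\phi'\,dt+\int\frac{T\sinh\theta}{1+T\sinh^2(\theta/2)}\,\phi\,d\mu=s\int\sinh\theta\ \phi\,dt \tag{33}$$
for all smooth $\phi$ vanishing at the contacts. This is the Euler–Lagrange equation of (7).

The limit is not zero. If $\Theta\to0$, multiply (30) by $\theta_x/\Theta^2$ and sum over $x$. The argument following (28), applied to $\theta/\Theta$, again gives $s\ge s_0$. Thus nonzero critical points exist, and (32) gives $\liminf b\mathcal A/G\ge I(s)$.

*Upper bound on $\mathcal A$.* In case (b) the nonnegative nonzero solution of (33) is unique, as shown in Sec. 9. So $b\mathcal A/G\to I(s)$ already follows.

In case (a), let $\theta$ be any nonnegative nonzero solution. Its derivative has bounded variation. It is strictly positive, because at a zero its derivative would vanish too, and Gronwall's lemma would give $\theta\equiv0$. With $\theta_x=\theta(x/L)$, set
$$\sigma^0_\alpha=1+\gamma_\alpha^2+2\gamma_\alpha h_0\cosh\theta_x,\qquad u_\alpha=\frac{E/2-i\gamma_\alpha-ih_0\cosh\theta_x}{\sigma_\alpha^0},\qquad q_\alpha=\frac{h_0\sinh\theta_x}{\sigma_\alpha^0}.$$
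Multiply $q$ on the open classes by a common factor so that $[Bq]=0$. By (33) with $\phi=1$, this factor tends to one. Let $\sigma=Jq/q$, and form $X$ from $(u,q)$.

Call a function small if it is $o(1)$ uniformly and $[|\cdot|^2]=o(1/L)$. The functions
$$\varepsilon=D-Ju-\sigma\bar u,\qquad\sigma\det X-1,\qquad P-1,\quad\text{where }P=(\mathbf D-JX)X,$$
are small. On the closed classes they are $O(L^{-2}+|(J-1)\theta|+Jm)$, which sums to $O(1/L)$. On the open classes, whose total weight is $O(1/L)$, they are $o(1)$. The identity
$$f(\sigma,u)-\mathcal L(u,q)=[\operatorname{tr}P-2-\ln\det P]-[\sigma\det X-1-\ln(\sigma\det X)]$$
shows that its left side is $o(1/L)$. The block sums of $(u,q)$ correspond to $(g_0,\theta_x)+O(m_x)$, and $\sum m_x^2=O(L^{-2})$. So (32) applies to $\mathcal L(u,q)$.

It remains to estimate
$$F(\sigma)-f(\sigma,u)=\big[\operatorname{Re}\varepsilon\,(\sigma+J)^{-1}\operatorname{Re}\varepsilon\big]+\big[\operatorname{Im}\varepsilon\,(\sigma-J)^{-1}\operatorname{Im}\varepsilon\big].$$
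The first term is $o(1/L)$. By (12) and Thomson's principle, the second is the least energy of a flow with sources $\nu q\operatorname{Im}\varepsilon$ in the network with conductances $J_{\alpha\beta}\nu_\alpha\nu_\beta q_\alpha q_\beta$.

Send the source of each open class to the closed class of the same block. The source is $o(m_x)$ and the conductance is of order $m_x$, so the total cost is $o(1/L)$. Then send the flow along the closed classes, where the conductances are of order one. The flow through the bond $(x,x+1)$ is
$$\sum_{x'\le x}\widehat{(Bq)}_{x'}-\kappa h_0^2\sinh(\theta_{x+1}-\theta_x)+O(m_x+m_{x+1}).$$
By the integrated form of (33), $L$ times the difference of the first two terms tends to zero boundedly for almost every $t$. This cost is therefore also $o(1/L)$. Lemma 1 now gives $\limsup b\mathcal A/G\le\mathcal S(\theta)$.

We have proved that $b\mathcal A/G\to I(s)$. The error in (6) is $O(L\ln b+L^2b/n_*)$, which is $o(G)$ when $n_*/L^3\to\infty$. This proves Theorem 2. ∎

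**9.** Consider first two contacts. Equation (33) is $\theta''+s\sinh\theta=0$, with $\theta(0)=\theta(1)=0$. For $\phi=\sinh(\theta/2)$, with maximum $\phi_0$, its first integral is $\phi'^2=s(\phi_0^2-\phi^2)(1+\phi^2)$. Thus
$$\phi=\phi_0\operatorname{cn}\big((2t-1)\mathbf K,k\big),\qquad k^2=\frac{\phi_0^2}{1+\phi_0^2},\qquad\sqrt s=2\sqrt{1-k^2}\,\mathbf K=2\int_0^{\pi/2}\frac{d\varphi}{\sqrt{1+\phi_0^2\cos^2\varphi}}.$$
The last expression decreases strictly from $\pi$ to $0$ as $\phi_0$ grows, which proves uniqueness. The case of one contact follows by reflection in the closed end.

The action is $s\phi_0^2-2s\int\phi^2dt$. The mean of $\operatorname{cn}^2$ is $\{\mathbf E-(1-k^2)\mathbf K\}/(k^2\mathbf K)$, and this gives (10). As $k\to1$, we have $I\sim4\mathbf K^2$ and $\ln(1/s)\sim2\mathbf K$. Corollary 1 follows. ∎

Now let $\mu=\mathsf m\,dt$. Introduce the variable $\lambda$ by $1+T\sinh^2(\theta/2)=e^\lambda/r$. Then
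$$\mathcal S=I_0+\int_0^1\Big(\frac{\theta'^2}4-\mathsf mp^2\Big)dt,\qquad p=\operatorname{sign}(\lambda)\sqrt{e^\lambda-1-\lambda}.$$
The constant solution $\lambda=0$ has action $I_0$.

This is also the GOE exponent. To see it, apply Theorem 1 to a single block of size $N$. Both $m=M/N$ and $y$ are of order $L^{-2}$, and Secs. 7–8 apply with the gradient terms absent. By (28) the margin in (5) is of order $m$, and by (29), $h\asymp1$. Equation (30) reads $\sigma^{\rm op}=m\gamma/y$, which bounds $\theta$. Then $v=g_0+O(m)$, so $\lambda\to0$ and $N\mathcal A/G\to I_0$. The error in (6) is $O(\ln N+L^2)=o(G)$.

A nonconstant positive solution has $\theta'=0$ at both ends. It is an oscillation of energy $e=\theta'^2/4+\mathsf mp^2$, with $0<e<I_0$, and it consists of a whole number of half-periods
$$\Pi(e)=\frac12\int_{\mathsf mp^2<e}\frac{\theta_p\,dp}{\sqrt{e-\mathsf mp^2}}.$$
Here subscripts denote derivatives, $\theta_p=\theta_\lambda\lambda_p$, and
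$$\theta_\lambda^{-2}=(1-re^{-\lambda})\{1-(1-T)re^{-\lambda}\},\qquad\lambda_p=\frac{2p}{e^\lambda-1}.$$
In particular, $\Pi(0)^2=\pi^2/\{2\mathsf m(1-r)(1-r+Tr)\}$. So (11) says that $\Pi(0)\ge1$.

We claim that $\Pi(e)>\Pi(0)$ for $e>0$. Let $\lambda_\pm$ correspond to $\pm p$, and put $2d=\lambda_+-\lambda_-$. Then $\Lambda=\lambda_++\lambda_-=2\ln(d/\sinh d)<0$. Since $T\le1$, the function $\ln\theta_\lambda$ is convex and strictly decreasing. Hence $\theta_\lambda(\lambda_+)\theta_\lambda(\lambda_-)>\theta_\lambda(0)^2$. Also
$$2p^2-(e^{\lambda_+}-1)(1-e^{\lambda_-})=e^\Lambda-1-\Lambda\ge0,$$
so $\lambda_p(p)\lambda_p(-p)\ge2=\lambda_p(0)^2$. It follows that $\theta_p(p)+\theta_p(-p)>2\theta_p(0)$, which proves the claim.

Under (11) there is therefore no nonconstant solution, and $I=I_0$. If (11) fails, then $\Pi(0)<1$, while $\Pi(e)\to\infty$ as $e\to I_0$. Let $e_1$ be the first energy with $\Pi(e_1)=1$. The corresponding half-oscillation solves (33), and its action is
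$$I_0+\int_0^{e_1}\{\Pi(e)-1\}\,de<I_0.$$
This proves Corollary 2. ∎

In conclusion, the band structure is visible already in the one-point distribution of poles, inside the gap. For a wire with open ends, $-\ln\rho$ behaves as $\frac G2\ln^2(E_c/\Gamma)$ when the diffusive limit is followed by $\Gamma/E_c\to0$. For evenly spread channels, the translation invariant saddle point gives the exponent exactly up to the threshold (11). Beyond it a nonuniform saddle point dominates, and narrow resonances are exponentially more frequent than in the GOE. The proofs cover Gaussian block profiles, the stated energies and bandwidths, and the exponent only. We expect (9) to hold down to $b\gg\sqrt N$, but the error bound (6) does not reach that range.
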